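\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Tree Patrolling Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In the continuous patrolling game, a Patroller moves on a network and tries to intercept an attack of fixed duration, whose time and place are chosen by an Attacker. A theorem of Bui and Lidbetter, conjectured by Alpern, Bui, Lidbetter and Papadaki, states that the {\em $E$-patrolling strategy} is optimal on every finite tree, for every attack duration up to the minimum tour time. We give a short proof of this theorem, including the $\varepsilon$-optimality of the same Attacker strategy. The idea is to share out the Patroller's time among the leaves of the tree and then compare the leaves two at a time. The proof also repairs an intermediate estimate in the original argument, which can fail when a patrol revisits a leaf.
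\end{abstract}

\noindent\textbf{Keywords:} patrolling, zero-sum games, trees

\section{Introduction}

The continuous patrolling game of \cite{pipeline} is played on a network $Q$ of total length $\mu$. An Attacker selects a point of $Q$ and a time interval of length $\alpha$, and a Patroller, moving with speed at most one, wins if she visits that point during that interval. For trees, \cite{ABLP} identified a set $E$ of points near the leaves and constructed the {\em $E$-patrolling strategy}, which wins with probability at least $\alpha/(\mu+\lambda(E))$, where $\lambda$ denotes length. The {\em tree patrolling conjecture} says that the Patroller cannot do better. This is the main theorem of \cite{BL}, and our purpose is to give a simpler proof of it.

We keep the Attacker strategy of Bui and Lidbetter, and also their plan of bounding what each piece of a patrol intercepts in terms of its duration. The new idea is to give each leaf a {\em clock}, which runs only while the Patroller is below that leaf. The rates are chosen so that the clocks show the true time on average. A bound on the sum of two clock readings, averaged over all pairs of leaves, then gives the one inequality that we need.

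To our knowledge, the proof of \cite{BL} is the only earlier one. It decomposes the tree with the help of a limit over attack times, imports a density lemma from \cite{AL} and a lemma on uniform attacks from \cite{ABLP}, and treats the first and last pieces of a patrol separately. We need none of these steps, and our upper bound on the value is proved from the definitions. The proof also accounts for repeated visits to a leaf, which one of the estimates in \cite{BL} overlooks (see Remark~\ref{rem:gap}). Both proofs use the Equal Branch Density distribution, which \cite{Gal} introduced for search games. Summing a symmetric bound over pairs is a familiar device in single machine scheduling; see, for example, \cite{Queyranne}.

Section~\ref{sec:background} defines the game and recalls the Patroller's guarantee. Section~\ref{sec:clocks} decomposes the tree and introduces the clocks. The theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes.

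\section{Background and Definitions} \label{sec:background}

This section fixes the notation and states the conjecture. The game is a continuous version of the model of \cite{AMP}, and its general theory can be found in \cite{Garrec}.

Throughout, $Q$ is a tree with finitely many arcs, with path metric $d$, length measure $\lambda$ and total length $\mu=\lambda(Q)$. Points other than nodes are called {\em regular}. The attack time satisfies $0<\alpha\le 2\mu$, where $2\mu$ is the minimum tour time of $Q$.

A path $S$ in $Q$ has {\em unit speed} if $d(S(s),S(s'))\le |s-s'|$ for all $s,s'$, so waiting is allowed. We write $|J|$ for the Lebesgue measure of a set $J$ of times. A unit speed path does not increase length, so $\lambda(S(J))\le |J|$. The Patroller chooses a {\em patrol}, that is, a unit speed path $S:[0,\infty)\to Q$. The Attacker chooses an {\em attack} $(x,t)$, with location $x\in Q$ and start time $t\ge0$. The attack is {\em intercepted} if $x\in S([t,t+\alpha])$. The Patroller maximizes the probability of interception and the Attacker minimizes it.

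\begin{definition}
The {\em extremity set} $E$ consists of the regular points $x$ for which the shorter of the two components of $Q-\{x\}$ has length less than $\alpha/2$. We put $v^*=\alpha/(\mu+\lambda(E))$.
\end{definition}

The $E$-patrolling strategy is a periodic tour of $Q$ with a random starting phase, which gives extra coverage to $E$. Like \cite{BL}, we use only the following fact about it.

\begin{theorem}[\citealp{ABLP}] \label{thm:lower}
On a tree $Q$, the $E$-patrolling strategy intercepts every attack with probability at least $v^*$.
\end{theorem}

For completeness, the Appendix constructs a tour with this guarantee. The tree patrolling conjecture is the matching upper bound: the value of the game is at most $v^*$.

\section{Subtree Decomposition and Clocks} \label{sec:clocks}

We cut $Q$ into a core and some short subtrees in Subsection~\ref{sec:decomposition}, and we study a closed path in one subtree in Subsection~\ref{sec:density}.

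In a rooted tree $B$, a point $z$ is {\em below} $y$, and $y$ is {\em above} $z$, if $z$ lies on the path from the root to $y$ (possibly $z=y$). The points above $z$ form a subtree $B_z$, and the components of $B_z-\{z\}$ are the {\em branches} at $z$. We do not count the root as a leaf.

\subsection{Subtree Decomposition} \label{sec:decomposition}

Root $Q$ at a median, that is, a point $O$ minimizing $\int_Q d(O,z)\,d\lambda(z)$. Every branch at $O$ has length at most $\mu/2$, since moving $O$ slightly into a longer branch would decrease the integral. Define the {\em core} by
\[
E^0=\{x\in Q:\lambda(Q_x)\ge\alpha/2\},
\]
and let $E^1,\ldots,E^k$ be the closures of the components of $Q-E^0$.

\begin{proposition} \label{prop:decomposition}
The core is a closed subtree containing $O$. Each $E^j$ with $j\ge1$ is a subtree of length at most $\alpha/2$ that meets the core in a single point $x_j$, its {\em local root}. Moreover, $\sum_{j=1}^k\lambda(E^j)=\lambda(E)$.
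\end{proposition}

\begin{proof}
Along a path from $O$ to a leaf, $\lambda(Q_x)$ is left-continuous and decreases from $\mu$ to $0$. So the core meets each such path in a closed initial segment. It is therefore a closed subtree containing $O$, and each component of its complement is a branch at some point $x_j\in E^0$. Letting $x$ tend to $x_j$ within this branch gives $\lambda(E^j)=\lim\lambda(Q_x)\le\alpha/2$. Finally, the shorter side of a regular point $x\ne O$ has length $\lambda(Q_x)$, by the choice of $O$. Hence $E$ and $Q-E^0$ differ in only finitely many points.
\end{proof}

This is the same decomposition as in \cite{BL}. If $E^0\ne\{O\}$, then $E^0$ is the closure of $Q-\overline{E}$, which is their core. Otherwise they cut $Q$ at the point common to all the non-empty cores obtained as $\alpha$ varies, and that point is $O$.

\subsection{Density and Clocks} \label{sec:density}

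Let $B$ be a tree of length $b>0$ with root $r$.

\begin{definition}
The {\em Equal Branch Density} (EBD) distribution $h$ on the leaves of $B$ is obtained by sending a unit mass upwards from $r$ and, wherever the tree forks, dividing it among the branches in proportion to their lengths.
\end{definition}

Consider the reciprocal density
\[
\psi(z)=\lambda(B_z)/h(B_z),\qquad z\in B.
\]
It equals $b$ at the root and $0$ at every leaf. As $z$ moves up an arc, $h(B_z)$ is constant, so $\psi$ decreases at rate $1/h(B_z)$. It does not jump at a node $z$, because every branch at $z$ has the same ratio of length to mass as $B_z$. Thus $\psi$ is continuous.

Now fix a unit speed path $S$ in $B$. The {\em clock} of a leaf $y$ runs at rate $1/h(B_z)$ when $S$ is at a point $z$ below $y$, and is stopped otherwise. So during a set $J$ of times it advances by
\[
c_y(J)=\int_J\frac{\mathbf{1}[y\in B_{S(s)}]}{h(B_{S(s)})}\,ds .
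\]
The clocks have two properties. First, the integrand has mean $1$ under $h$, so
\begin{equation} \label{eq:average}
\sum_y h(y)\,c_y(J)=|J|.
\end{equation}
Second, if during an interval $J$ the path visits two points $z$ and $z'$ below $y$, then
\begin{equation} \label{eq:travel}
c_y(J)\ge|\psi(z)-\psi(z')|.
\end{equation}
Indeed, $S$ must cover the segment from $z$ to $z'$ with speed at most one, and along this segment the rate of the clock equals the absolute slope of $\psi$.

\begin{lemma} \label{lem:main}
Let $S:[0,\delta]\to B$ be a unit speed path with $S(0)=S(\delta)=r$, and let $A$ be the set of leaves it visits. For $x\in A$, let $f_x$ and $l_x$ be the times of the first and last visits to $x$. Then
\[
\sum_{x\in A}h(x)\,(l_x-f_x+2b)\le\delta .
\]
\end{lemma}

\begin{proof}
Put $K_x=[0,f_x]\cup[l_x,\delta]$ for $x\in A$, and $K_x=[0,\delta]$ for every other leaf. We claim that any two leaves $x$ and $y$, possibly equal, satisfy
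\begin{equation} \label{eq:pair}
c_y(K_x)+c_x(K_y)\ge 2b\,\bigl(\mathbf{1}[x\in A]+\mathbf{1}[y\in A]\bigr).
\end{equation}
Suppose both are visited, say with $f_y\le f_x$, and let $m$ be the highest point below both. By time $f_x$ the path has gone from $r$ to $y$ and back to $m$. By time $f_y$ it has gone from $r$ to $m$. So by~\eqref{eq:travel},
\[
c_y([0,f_x])+c_x([0,f_y])\ge\bigl(b+\psi(m)\bigr)+\bigl(b-\psi(m)\bigr)=2b.
\]
Reversing time gives $c_y([l_x,\delta])+c_x([l_y,\delta])\ge2b$, and the two bounds add up to~\eqref{eq:pair}. If just one of the leaves is visited, say $x$, then during $K_y=[0,\delta]$ the path goes from $r$ to $x$ and back, so $c_x(K_y)\ge2b$. If neither is visited, \eqref{eq:pair} is trivial.

Multiply~\eqref{eq:pair} by $h(x)h(y)/2$ and sum over all ordered pairs of leaves. By~\eqref{eq:average}, we obtain
\[
2b\,h(A)\le\sum_x h(x)\,|K_x|=\delta-\sum_{x\in A}h(x)\,(l_x-f_x). \qedhere
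\]
\end{proof}

When every leaf is visited, the lemma also follows by applying to $S$ and its reversal the bound $\sum_x h(x)f_x\ge b$ of \cite{Gal}. We need the general case because a patrol may skip some leaves.

\section{Proof of the Conjecture} \label{sec:main}

We recall the Attacker strategy of \cite{BL} in Subsection~\ref{sec:attack} and bound its interception probability in Subsection~\ref{sec:optimality}.

\subsection{The Attacker's Strategy} \label{sec:attack}

For $j\ge1$, let $h^j$ be the EBD distribution of $E^j$, rooted at $x_j$. Define a measure $w$ on $Q$ by
\[
w=\lambda|_{E^0}+\sum_{j=1}^k2\lambda(E^j)\,h^j .
\]
By Proposition~\ref{prop:decomposition}, its total mass is $w(Q)=\mu+\lambda(E)$.

\begin{definition}[tree attack strategy]
For $T>0$, the {\em tree attack strategy} with parameter $T$ draws the location from $w/w(Q)$ and, independently, draws the start time uniformly from $[0,T]$.
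\end{definition}

\subsection{$\varepsilon$-Optimality of the Attacker's Strategy} \label{sec:optimality}

\begin{theorem} \label{thm:main}
Let $Q$ be a finite tree of length $\mu$ and let $0<\alpha\le2\mu$. Every patrol intercepts the tree attack strategy with parameter $T$ with probability at most $v^*(1+2\alpha/T)$. For any $\varepsilon>0$, this is at most $v^*+\varepsilon$ once $T\ge2\alpha v^*/\varepsilon$. Consequently the game has value $v^*$, and the $E$-patrolling strategy is optimal.
\end{theorem}

\begin{proof}
Only the restriction of the patrol to $[0,T+\alpha]$ matters. Every point of $Q$ is within distance $\alpha/2$ of the core, so this restriction extends to a unit speed path $S$ on $I=[-\alpha/2,\,T+3\alpha/2]$ that starts and ends in the core. For a closed set $J\subseteq I$, let
\[
R(J)=\int_{-\infty}^{\infty}w\bigl(S(J\cap[t,t+\alpha])\bigr)\,dt .
\]
This is the measure, under the product of $w$ and Lebesgue measure, of the set of pairs $(x,t)\in Q\times\mathbb{R}$ that $S$ intercepts at some time in $J$. In particular, $R$ is countably subadditive.

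Let $J_0$ be the closed set of times at which $S$ is in the core. Since $w=\lambda$ on the core,
\begin{equation} \label{eq:core}
R(J_0)\le\int_{-\infty}^{\infty}\bigl|J_0\cap[t,t+\alpha]\bigr|\,dt=\alpha|J_0|.
\end{equation}

The set $I-J_0$ is a union of at most countably many disjoint open intervals. Let $J$ be the closure of one of them. During $J$, the path stays in a single subtree $E^j$, starting and ending at $x_j$. We use the notation of Lemma~\ref{lem:main} for this excursion, with $B=E^j$. An attack at $x\in A$ can be intercepted during $J$ only if it starts in $[f_x-\alpha,\,l_x]$. Using $2b\le\alpha$ and then the lemma, we get
\begin{equation} \label{eq:excursion}
R(J)\le\sum_{x\in A}2b\,h(x)\,(l_x-f_x+\alpha)\le\alpha\sum_{x\in A}h(x)\,(l_x-f_x+2b)\le\alpha|J|.
\end{equation}

Adding~\eqref{eq:core} and all the bounds~\eqref{eq:excursion} gives $R(I)\le\alpha|I|$. The interception probability is therefore at most
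\[
\frac{R(I)}{T\,w(Q)}\le\frac{\alpha(T+2\alpha)}{T(\mu+\lambda(E))}=v^*\Bigl(1+\frac{2\alpha}{T}\Bigr).
\]
Letting $T\to\infty$ and comparing with Theorem~\ref{thm:lower} proves the last assertion.
\end{proof}

\begin{remark} \label{rem:gap}
The bound $R(J)\le\alpha|J|$ for an excursion is inequality~(3) in the arXiv version of \cite{BL}. It is deduced there from an estimate which in our notation reads
\[
R(J)\le w(Z)\bigl(\alpha+|J|-2\lambda(Z)\bigr),\qquad Z=S(J).
\]
This estimate can fail if a leaf is revisited. Let $B$ have root $r$ and five unit arcs $ru$, $up$, $uu'$, $u'q$ and $u'q'$. Let $Q$ consist of three copies of $B$ joined at $r$, and let $\alpha=10$. The copies are then the subtrees $E^j$, with $w(p)=5/2$ and $w(q)=15/4$. The excursion $r\to p\to q\to p\to r$ along shortest paths has $|J|=10$ and $\lambda(Z)=4$, and its two visits to $p$ are $6$ time units apart. So $R(J)=16w(p)+10w(q)=77.5$, whereas the right-hand side is $75$. By~\eqref{eq:excursion}, the conclusion drawn from the estimate is nevertheless correct.
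\end{remark}

\section{Conclusion} \label{sec:conclusion}

The tree patrolling conjecture comes down to inequality~\eqref{eq:pair} for two leaves. The EBD distribution is what makes $\psi$ continuous, and this allows the height at which the paths to the two leaves separate to cancel. As in \cite{BL}, the Attacker strategies obtained here are $\varepsilon$-optimal. We have not addressed their question of finding exactly optimal ones.

\section*{Appendix: a Tour Attaining the Lower Bound}

We show directly that the Patroller can guarantee $v^*$, so that the formula for the value does not rest on any outside result. The idea of the construction is due to \cite{ABLP}.

It is enough to find a periodic unit speed path with period $L=2(\mu+\lambda(E))$ that visits every point at two times which, modulo $L$, are at least $\alpha$ apart in both directions. With a uniformly random phase, such a path intercepts any attack with probability at least $2\alpha/L=v^*$.

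If $E^0=\{O\}$, then $L=4\mu$ and we perform the same depth-first tour of $Q$ twice. Corresponding visits are $2\mu\ge\alpha$ apart.

Otherwise, for each local root $u$, let $X_u$ be the union of the subtrees $E^j$ with $x_j=u$. Call a point of degree one in the tree $E^0$ an {\em end}. Every end $u$ is a local root with $\lambda(X_u)\ge\alpha/2$, because the regular points of the core that approach $u$ are not in $E$. Take a depth-first tour of $E^0$, viewed cyclically. It visits each end once and every other point at least twice, and it reaches an end between any two visits to the same point. For each local root $u$, insert two copies of a depth-first tour of $X_u$, consecutively if $u$ is an end and at two different visits to $u$ if it is not. The resulting tour has length $2\lambda(E^0)+4\lambda(E)=L$.

If $u$ is an end, each point of $X_u$ has two visits that are $2\lambda(X_u)\ge\alpha$ apart in one direction and $L-2\lambda(X_u)\ge2\lambda(X_u)$ apart in the other. Every remaining point has two visits that are separated in each direction by the double tour at an end, which lasts at least $2\alpha$. \hfill$\square$

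\end{document}
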